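# Online Reinforcement Learning from Density Ratios Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Density ratio models describe how much more often one policy visits a state-action pair than another does. They are known to support sample-efficient exploration under bounded coverability, provided that the learner also has a class containing the optimal value function. We show that the value class can be removed, and we determine the resulting sample complexity. Let $H$ be the horizon, $C$ the coverability, and $\ell$ the log-cardinality of the policy and ratio classes. If the ratios between pairs of policies are realizable, then $\tilde O(H^3C^2\ell/\varepsilon^3)$ episodes suffice to evaluate every policy in the class within $\varepsilon$ and to select a near-best one. The previous bound was of order $\varepsilon^{-4}$ and required value functions. We prove a lower bound for both tasks that matches in all four parameters, up to logarithms. If ratios to mixtures of $k$ policies are realizable, the optimal rate improves by a factor $k$, until it reaches $H^2C\ell/\varepsilon^2$. Our method treats a candidate ratio as a flow and tests its conservation on sets defined by comparing it with the other candidates.

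## 1 Introduction

Amortila et al. (2024a) brought density ratio models from offline to online reinforcement learning (RL). Their guarantee rests on three assumptions: bounded coverability, realizability of the ratios, and realizability of the optimal value function $Q^\star$. We ask whether the first two are enough, and what learning then costs.

### 1.1 What is a density ratio model?

A policy $\pi$ sends one unit of probability through the layers of a Markov decision process (MDP). The amount that crosses the state-action pair $z$ at layer $h$ is the occupancy $d_h^\pi(z)$. A density ratio model is a class of functions containing the ratios $d_h^\pi/d_h^{\pi'}$. The learner is not told which function belongs to which pair of policies. Such a model can be much smaller than a model of the transitions or values, since any factor common to all occupancies cancels and the rewards play no part.

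With the right ratio, data from one policy can be reweighted to evaluate another. There are two obstacles to doing this online. First, a ratio is usually identified by testing it against a second class containing a value function. Second, the data may miss most of the states that a policy visits. The learner must detect this without running the policy, because there are too many policies to run them all.

### 1.2 Contributions of this paper

We overcome both obstacles with one loss, computed from the data and the ratio class. For each policy, its minimum bounds the evaluation error, whether or not the data cover that policy (Prop. 12). The minimum is small when they do (Prop. 13). Exploration then consists in running the policy with the largest loss.

Suppose that ratios to mixtures of up to $k$ policies are realizable, where $1\le k\le HC/\varepsilon$. We prove that the minimax number of episodes needed to evaluate all policies in the class, or to select a near-best one, is

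$$
\tilde\Theta\!\left(\frac{H^3C^2\ell}{k\,\varepsilon^3}\right).
$$

The table shows the two ends of this range, without logarithmic factors.

| | Value class | Pairs of policies | Mixtures |
|---|---|---|---|
| Amortila et al. (2024a) | contains $Q^\star$ | $H^4C^2\ell/\varepsilon^4$ | $H^2C\ell/\varepsilon^2$ |
| Upper bound (Cor. 15) | none | $H^3C^2\ell/\varepsilon^3$ | $H^2C\ell/\varepsilon^2$ |
| Lower bound (Prop. 22) | none | $H^3C^2\ell/\varepsilon^3$ | $H^2C\ell/\varepsilon^2$ at $k\approx HC/\varepsilon$ |

In the first row, $\ell$ also counts the value class. The lower bound requires $H$ and $\ell/k$ to be at least polylogarithmic in the parameters. It allows arbitrary exploration, but a selected policy must belong to the class or be a mixture of its members. We also obtain regret bounds, policy covers and robustness to approximate realizability. Our results are statistical, and we do not claim computational efficiency.

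### 1.3 Density ratios in other works

Liu et al. (2018) estimate ratios from their balance equations. Uehara et al. (2020) analyze this approach with a discriminator class containing a value function, and Zhan et al. (2022) combine ratios and values for offline policy optimization. Recently, van der Laan and Kallus (2026) showed that ratio realizability suffices for offline evaluation of a given policy.

Online, Huang et al. (2023) explore with density features in low-rank MDPs. Amortila et al. (2024b) build policy covers from ratios involving transition densities, under the stronger condition of pushforward coverability.

## 2 Occupancy Flows and Density Ratios

### 2.1 Episodic decision processes

Let $\mathcal X$ and $\mathcal A$ be countable sets of states and actions, and let $\mathcal Z=\mathcal X\times\mathcal A$. We write $\langle F,f\rangle=\sum_zF(z)f(z)$.

**Definition 1.** A **policy** $\pi$ is a sequence of kernels $\pi_h(a\mid x)$. An **episode** starts at a fixed root $z_0$. For $h=1,\dots,H$, it draws $x_h\sim P_{h-1}(\cdot\mid z_{h-1})$ and $a_h\sim\pi_h(\cdot\mid x_h)$, and sets $z_h=(x_h,a_h)$. It then draws a reward $r_h\in[0,\rho_h]$ from a law depending on $h$ and $z_h$, with mean $\bar r_h(z_h)$. We assume $\sum_h\rho_h\le1$.

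The **occupancy** $d_h^\pi$ is the law of $z_h$, with $d_0^\pi(z_0)=1$. The **value** of $\pi$ is $J(\pi)=\sum_{h=1}^H\langle d_h^\pi,\bar r_h\rangle$.

The normalization covers terminal rewards in $[0,1]$ and per-step rewards in $[0,1/H]$. The transitions and rewards are unknown. The learner has a finite policy class $\Pi$, which need not contain an optimal policy of the MDP. We call a policy, or a mixture of policies, **$\varepsilon$-optimal** if its value is at least $J^\star-\varepsilon$, where $J^\star=\max_{\pi\in\Pi}J(\pi)$.

**Definition 2** (Xie et al., 2023). The MDP has **coverability** at most $C$ if

$$
\sum_z\max_{\pi\in\Pi}d_h^\pi(z)\le C\qquad\text{for every }h.
$$

Equivalently, at each layer some distribution $\mu_h$, unknown to the learner, satisfies $d_h^\pi\le C\mu_h$ for all $\pi\in\Pi$. Note that $C\ge1$.

### 2.2 Ratio realizability

We use the conventions $s/0=\infty$ and $s/\infty=0$ for $s>0$.

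**Definition 3.** Classes $\mathcal W_1,\dots,\mathcal W_H$ of functions $\mathcal Z\to[0,\infty]$ are **$k$-realizable** if the following holds. For every $h$, every $j\le k$ and all $\pi,\pi_1,\dots,\pi_j\in\Pi$, some $w\in\mathcal W_h$ satisfies

$$
w=\frac{d_h^\pi}{\frac1j\sum_{i=1}^jd_h^{\pi_i}}\tag{1}
$$

wherever the numerator or the denominator is positive.

The case $k=1$ is the basic assumption of Amortila et al. (2024a), except that they also prescribe $0/0=1$. Our lower bound respects that convention. Throughout, $\ell\ge1$ satisfies $|\Pi|\le e^\ell$ and $|\mathcal W_h|\le e^\ell$.

**Example 4.** Let the state be a pair $(s,e)$. The component $s\in\mathcal S$ is controlled, with dynamics in a known finite class $\mathcal P$. The component $e$ is an independent Markov chain with an arbitrary unknown law. If the policies in $\Pi$ look only at $s$, the law of $e$ cancels from Eq. (1). There are then $1$-realizable classes of size at most $|\Pi|^2|\mathcal P|$, and the coverability is at most $|\mathcal S||\mathcal A|$. The reward can be any function of $(s,e,a)$, so no finite class contains all possible value functions.

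### 2.3 Approximate conservation

For a summable function $F$ on layer $h-1$, define

$$
(T_h^\pi F)(x,a)=\sum_zF(z)\,P_{h-1}(x\mid z)\,\pi_h(a\mid x).
$$

Then $\|T_h^\pi F\|_1\le\|F\|_1$ and $d_h^\pi=T_h^\pi d_{h-1}^\pi$. In the terminology of Bengio et al. (2023, Props. 18 and 19), the occupancies form a Markovian flow. Such a flow is determined by its total mass and its forward transitions, and can be recognized from local flow matching conditions. We need a quantitative form of this fact that uses only one test per layer.

**Lemma 5.** *Let $F_0=d_0^\pi$, and let $F_1,\dots,F_H$ be summable. Suppose that $\sigma_h:\mathcal Z\to\{-1,1\}$ satisfies $\sigma_h\cdot(F_h-d_h^\pi)\ge0$ for each $h\ge1$. Then*

$$
\|F_h-d_h^\pi\|_1\le\sum_{j=1}^h\langle F_j-T_j^\pi F_{j-1},\sigma_j\rangle .
$$

**Proof.** By the choice of $\sigma_h$,

$$
\|F_h-d_h^\pi\|_1=\langle F_h-T_h^\pi F_{h-1},\sigma_h\rangle+\langle T_h^\pi(F_{h-1}-d_{h-1}^\pi),\sigma_h\rangle .
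$$

The last term is at most $\|F_{h-1}-d_{h-1}^\pi\|_1$. The claim follows by induction. ∎

### 2.4 Clipped weights

The signs in Lemma 5 depend on the unknown occupancy. We now show that the ratio class supplies them, including in regions that the data never reach.

**Definition 6.** Given $\pi_1,\dots,\pi_t\in\Pi$, the **data flow** is $D_{t,h}=\sum_{i\le t}d_h^{\pi_i}$. The **novelty** of $\pi$ at layer $h$ is

$$
\Phi_{t,h}(\pi)=\sum_{z:\,d_h^\pi(z)>0}d_h^\pi(z)\min\left\{1,\frac{d_h^\pi(z)}{D_{t,h}(z)}\right\}.
$$

A **clipped weight** for $\pi$ is a function $g^\star:\mathcal Z\to[0,1]$ equal to $\min\{1,d_h^\pi/D_{t,h}\}$ wherever $d_h^\pi+D_{t,h}>0$.

**Lemma 7.** *Fix $m\ge1$. From $k$-realizable classes one can construct classes $\mathcal G_h$ of functions $\mathcal Z\to[0,1]$, with $|\mathcal G_h|\le me^{\lceil m/k\rceil\ell}$, that contain a clipped weight for every $t\le m$ and all $\pi,\pi_1,\dots,\pi_t\in\Pi$.*

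**Proof.** For each $t\le m$, fix a partition of $\{1,\dots,t\}$ into $p=\lceil t/k\rceil$ groups, of sizes $j_1,\dots,j_p\le k$. Put into $\mathcal G_h$ all the functions

$$
\min\Big\{1,\Big(\sum_{i=1}^pj_i/w_i\Big)^{-1}\Big\},\qquad w_1,\dots,w_p\in\mathcal W_h.\tag{2}
$$

The size bound is immediate. Now let $w_i$ realize the ratio of $\pi$ to the mixture of group $i$. Where $d_h^\pi>0$, the sum equals $D_{t,h}/d_h^\pi$. Where $d_h^\pi=0<D_{t,h}$, some $w_i$ vanishes, so Eq. (2) gives $0$. ∎

For two functions $g,g'$, let $\sigma^{g,g'}$ equal $1$ where $g>g'$ and $-1$ elsewhere.

**Lemma 8.** *Write $d=d_h^\pi$ and $D=D_{t,h}$, and let $g^\star$ be a clipped weight for $\pi$.*

1. *Every $g:\mathcal Z\to[0,1]$ satisfies $\sigma^{g,g^\star}\cdot(gD-d)\ge0$.*
2. *We have $\|g^\star D-d\|_1+\langle D,(g^\star)^2\rangle=\Phi_{t,h}(\pi)$.*

**Proof.** Points where $d=D=0$ contribute nothing. At the other points, $g^\star D=\min\{d,D\}$.

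If $g\le g^\star$, then $gD\le d$. If $g>g^\star$, then $g^\star<1$, so $g^\star D=d$ and $gD\ge d$. This proves the first statement.

For the second, a point contributes $d^2/D$ to the left side when $d\le D$. It contributes $(d-D)+D=d$ when $d>D$. ∎

Novelty cannot stay large for long. The next lemma is a version of the coverability potential argument of Xie et al. (2023).

**Lemma 9.** *For all $\pi_1,\dots,\pi_{m+1}\in\Pi$ and $0\le h\le H$,*

$$
\sum_{t=1}^m\Phi_{t,h}(\pi_{t+1})\le3C\ln(m+1).
$$

**Proof.** Fix $z$. Write $p_t=d_h^{\pi_t}(z)$, $S_t=\sum_{i\le t}p_i$ and $\bar p=\max_tp_t$, and suppose $\bar p>0$. Since $S_{t+1}+\bar p\le3\max\{\bar p,S_t\}$, every nonzero term satisfies

$$
p_{t+1}\min\Big\{1,\frac{p_{t+1}}{S_t}\Big\}
\le\frac{\bar p\,p_{t+1}}{\max\{\bar p,S_t\}}
\le\frac{3\bar p\,p_{t+1}}{S_{t+1}+\bar p}
\le3\bar p\ln\frac{S_{t+1}+\bar p}{S_t+\bar p}.
$$

The logarithms telescope to at most $\ln(m+1)$. Summing $\bar p$ over $z$ gives at most $C$. ∎

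## 3 Learning Flows by Exploration

In this section the classes are $k$-realizable and the coverability is at most $C$. The learner proceeds in $m$ rounds. In round $t$ it chooses $\pi_t\in\Pi$ using the past data, and runs it for $K$ episodes. The first policy is arbitrary.

### 3.1 Estimating the mismatch

For a function $Y$ of an episode, define

$$
\hat E_t[Y]=\frac1K\sum_{i=1}^{tK}Y(\text{episode }i),\qquad E_t[Y]=\sum_{i=1}^t\mathbb E^{\pi_i}[Y].
$$

Both have total mass $t$, like the data flow. Let $\mathcal G_0$ consist of the constants $1,1/2,\dots,1/m$. For $\pi\in\Pi$, $g^-\in\mathcal G_{h-1}$ and $g,g'\in\mathcal G_h$, set

$$
Y_h(\pi,g^-,g,g')=g(z_h)\,\sigma^{g,g'}(z_h)-g^-(z_{h-1})\sum_a\pi_h(a\mid x_h)\,\sigma^{g,g'}(x_h,a).
$$

By the Markov property,

$$
E_t[Y_h(\pi,g^-,g,g')]=\big\langle gD_{t,h}-T_h^\pi(g^-D_{t,h-1}),\ \sigma^{g,g'}\big\rangle .\tag{3}
$$

Fix $\delta\in(0,1/2)$, and put

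$$
\iota=(3\lceil m/k\rceil+1)\ell+\ln(6Hm^4/\delta),\qquad\beta=4\iota/K.
$$

**Lemma 10.** *With probability at least $1-\delta$, the bound*

$$
|\hat E_t[Y]-E_t[Y]|\le\tfrac14\hat E_t[Y^2]+\beta\tag{4}
$$

*holds for all $t\le m$, all $1\le h\le H$, and all $Y$ of the form $Y_h(\pi,g^-,g,g')$, $g(z_h)^2$, or $g(z_h)r_h/\rho_h$ with $\rho_h>0$.*

**Proof.** Fix $t$ and $Y$, and note that $|Y|\le2$. Let $Y^{(i)}$ be its value in episode $i$, and let $\mu_i$ be its mean given the earlier episodes. We have $e^{s-s^2}\le1+s$ for $|s|\le1/2$. Hence, for $\lambda=\pm1/4$, the conditional mean of $\exp(\lambda Y^{(i)}-\lambda^2(Y^{(i)})^2)$ is at most $1+\lambda\mu_i\le e^{\lambda\mu_i}$. Iterating gives

$$
\mathbb E\exp\sum_{i\le tK}\Big(\lambda(Y^{(i)}-\mu_i)-\lambda^2(Y^{(i)})^2\Big)\le1.
$$

By Markov's inequality, Eq. (4) fails with probability at most $2e^{-\iota}$.

The classes $\mathcal G_h$ are fixed in advance and have size at most $G=me^{\lceil m/k\rceil\ell}$. There are therefore at most $3mH|\Pi|G^3$ pairs $(t,Y)$, and a union bound concludes. ∎

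For the rest of this section we work on the event of Lemma 10.

### 3.2 A loss that bounds its own error

**Definition 11.** Let $\mathbf g=(g_1,\dots,g_H)\in\mathcal G_1\times\dots\times\mathcal G_H$. After round $t$, put $g_0=1/t$ and $\hat v_h=\hat E_t[g_h(z_h)^2]$. The **loss** of $\mathbf g$ for $\pi$ is

$$
\mathcal L_t(\pi,\mathbf g)=\sum_{h=1}^H\max_{g'\in\mathcal G_h}\big|\hat E_t[Y_h(\pi,g_{h-1},g_h,g')]\big|+\sum_{h=0}^H\hat v_h+H\beta .
$$

The **width** of $\pi$ is $b_t(\pi)=\min_{\mathbf g}\mathcal L_t(\pi,\mathbf g)$. With $\mathbf g$ a minimizer, the **estimated value** of $\pi$ is

$$
\hat J_t(\pi)=\sum_{h=1}^H\hat E_t[g_h(z_h)r_h].
$$

Since $Y_h^2\le2g_{h-1}(z_{h-1})^2+2g_h(z_h)^2$ and $g_h^4\le g_h^2$, Eq. (4) gives

$$
|\hat E_t[Y_h]-E_t[Y_h]|\le\tfrac12(\hat v_{h-1}+\hat v_h)+\beta,\tag{5}
$$

$$
|\hat v_h-\langle D_{t,h},g_h^2\rangle|\le\tfrac14\hat v_h+\beta.\tag{6}
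$$

The next proposition makes no assumption on how well the data cover $\pi$.

**Proposition 12.** *For all $t\le m$ and $\pi\in\Pi$, the minimizer $\mathbf g$ satisfies*

$$
\max_h\|g_hD_{t,h}-d_h^\pi\|_1\le b_t(\pi),\qquad|\hat J_t(\pi)-J(\pi)|\le2b_t(\pi).
$$

**Proof.** Let $F_h=g_hD_{t,h}$. Since $D_{t,0}(z_0)=t$, we have $F_0=d_0^\pi$. By Lemma 7, $\mathcal G_h$ contains a clipped weight $g_h^\star$ for $\pi$. By Lemma 8, the signs $\sigma^{g_h,g_h^\star}$ meet the condition of Lemma 5. Using Eq. (3) and then Eq. (5),

$$
\begin{aligned}
\|F_h-d_h^\pi\|_1
&\le\sum_{j=1}^H\big|E_t[Y_j(\pi,g_{j-1},g_j,g_j^\star)]\big|\\
&\le\sum_{j=1}^H\Big(\big|\hat E_t[Y_j(\pi,g_{j-1},g_j,g_j^\star)]\big|+\tfrac12(\hat v_{j-1}+\hat v_j)+\beta\Big)\le b_t(\pi).
\end{aligned}
$$

For the value, Eq. (4) gives

$$
\big|\hat E_t[g_h(z_h)r_h]-\langle F_h,\bar r_h\rangle\big|\le\rho_h(\hat v_h/4+\beta)\le\rho_hb_t(\pi).
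$$

The first part gives $|\langle F_h-d_h^\pi,\bar r_h\rangle|\le\rho_hb_t(\pi)$. Add these two bounds and sum over $h$. ∎

A large width, in turn, can only be caused by novelty or by a small batch.

**Proposition 13.** *For all $t\le m$ and $\pi\in\Pi$,*

$$
b_t(\pi)\le3\sum_{h=0}^H\Phi_{t,h}(\pi)+5H\beta .
$$

**Proof.** We evaluate the loss at clipped weights $g_h^\star$ for $\pi$, with $g_0^\star=1/t$. Put

$$
u_h=\|g_h^\star D_{t,h}-d_h^\pi\|_1,\qquad v_h=\langle D_{t,h},(g_h^\star)^2\rangle .
$$

Since $d_h^\pi=T_h^\pi d_{h-1}^\pi$, the right side of Eq. (3) is at most $u_{h-1}+u_h$ in absolute value, for every $g'$. By Eq. (5),

$$
\mathcal L_t(\pi,\mathbf g^\star)\le2\sum_{h=0}^H(u_h+\hat v_h)+2H\beta .\tag{7}
$$

We have $\hat v_0=v_0=1/t$, and Eq. (6) gives $\hat v_h\le\frac43(v_h+\beta)$ for $h\ge1$. The loss is thus at most $\frac83\sum_h(u_h+v_h)+\frac{14}3H\beta$. Finally, $u_h+v_h=\Phi_{t,h}(\pi)$ by Lemma 8. ∎

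### 3.3 Two exploration rules

**Proposition 14.** *Let*

$$
\Delta=\frac{18HC\ln(m+1)}m+\frac{20H\iota}K .
$$

*Each of the following holds with probability at least $1-\delta$.*

1. *Let $\pi_{t+1}$ maximize $b_t(\pi)$, and let $\hat t\le m$ minimize $\max_\pi b_t(\pi)$. Then $|\hat J_{\hat t}(\pi)-J(\pi)|\le2\Delta$ for all $\pi\in\Pi$, and any maximizer of $\hat J_{\hat t}$ is $4\Delta$-optimal.*
2. *Let $\pi_{t+1}$ maximize $\hat J_t(\pi)+2b_t(\pi)$. Then the regret $K\sum_{t\le m}(J^\star-J(\pi_t))$ is at most $K+4mK\Delta$.*

**Proof.** Under either rule, $\pi_{m+1}$ is defined but not run. Prop. 13 and Lemma 9 give

$$
\sum_{t=1}^mb_t(\pi_{t+1})\le9(H+1)C\ln(m+1)+5mH\beta\le m\Delta .
$$

Under the first rule, $b_t(\pi_{t+1})=\max_\pi b_t(\pi)$, so $\max_\pi b_{\hat t}(\pi)\le\Delta$. Prop. 12 gives the claim.

Under the second rule, two uses of Prop. 12 give

$$
J^\star\le\max_\pi\big(\hat J_t(\pi)+2b_t(\pi)\big)\le J(\pi_{t+1})+4b_t(\pi_{t+1}).
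$$

Sum over the rounds, and note that the first round costs at most $K$. ∎

**Corollary 15.** *Let $\varepsilon\in(0,1)$. With probability at least $1-\delta$, a learner can estimate every $J(\pi)$, $\pi\in\Pi$, within $\varepsilon$ and return an $\varepsilon$-optimal member of $\Pi$, using*

$$
\tilde O\!\left(\frac{H^3C^2\ell}{k\,\varepsilon^3}+\frac{H^2C\,(\ell+\ln(1/\delta))}{\varepsilon^2}\right)
$$

*episodes. The notation hides only a factor $O(\ln^2(2HC/\varepsilon))$.*

**Proof.** Use the first rule. Let $m$ be the least positive integer with $18HC\ln(m+1)/m\le\varepsilon/8$, and let $K=\lceil160H\iota/\varepsilon\rceil$. Then $4\Delta\le\varepsilon$ and $m=O((HC/\varepsilon)\ln(2HC/\varepsilon))$. Substituting the definition of $\iota$ into $mK$ gives the bound. ∎

**Corollary 16.** *Let $N\ge C^2\ell$. With probability at least $1-\delta$, the second rule has regret*

$$
O\big(H(C^2\ell)^{1/3}N^{2/3}\ln(NH/\delta)\big)
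$$

*over $N$ episodes. If $k\ge\sqrt{NC/\ell}$, it attains $O\big(H\sqrt{C\ell N}\ln(NH/\delta)\big)$.*

**Proof.** Take $K=\lceil N/m\rceil$ and stop after $N$ episodes. The regret is at most $K+72KHC\ln(m+1)+80mH\iota$. Choose $m=\lceil(NC/\ell)^{1/3}\rceil$ for the first bound and $m=\lceil(NC/\ell)^{1/2}\rceil$ for the second. In both cases $m\le N$, so $K\le2N/m$. ∎

### 3.4 Extensions

#### 3.4.1 Exploration without rewards

Under the first rule, neither the policies nor the weights depend on the rewards. The same data therefore serve a whole finite family $\mathcal R$ of reward functions, once $\ln|\mathcal R|$ is added to $\iota$.

The policies also form a cover in the $L_1$-coverage sense of Amortila et al. (2024b).

**Corollary 17.** *Under the first rule, let $\bar d_h=D_{\hat t,h}/\hat t$. On the event of Lemma 10, for all $h$ and $\pi\in\Pi$,*

$$
\mathbb E^\pi\left[\frac{d_h^\pi(z_h)}{\bar d_h(z_h)+d_h^\pi(z_h)/m}\right]\le4m\Delta .
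$$

*With the parameters of Cor. 15, the right side is $O(HC\ln(2HC/\varepsilon))$.*

**Proof.** Drop the indices $\hat t$, $h$ and $\pi$. Let $g$ be the fitted weight and $g^\star$ a clipped weight. By Prop. 12,

$$
\Phi=\langle d,g^\star\rangle\le\langle gD,g^\star\rangle+b\le\tfrac12\langle D,g^2\rangle+\tfrac12\langle D,(g^\star)^2\rangle+b.
$$

Eq. (6) gives $\langle D,g^2\rangle\le\frac54b$, and Lemma 8 gives $\langle D,(g^\star)^2\rangle\le\Phi$. Hence $\Phi\le4b\le4\Delta$. Since $\bar d\ge D/m$, the expectation in the statement is at most $m\Phi$. ∎

#### 3.4.2 Approximate realizability

**Proposition 18.** *Let $\zeta\le1/4$ be known. Suppose that each ratio in Eq. (1) is realized only up to a pointwise factor in $[e^{-\zeta},e^\zeta]$. If the learner first multiplies all members of $\mathcal W_h$ by $e^\zeta$, then Prop. 14 holds with $\Delta$ replaced by $4\Delta+9H\zeta$.*

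**Proof.** We have $e^{2\zeta}\le1+3\zeta$. Eq. (2) therefore provides $\tilde g\in\mathcal G_h$ with $g^\star\le\tilde g\le(1+3\zeta)g^\star$ wherever $d+D>0$.

Where $g>\tilde g$, we still have $gD\ge d$. Elsewhere, $gD-d\le3\zeta d$. Thus

$$
|gD-d|\le\sigma^{g,\tilde g}\cdot(gD-d)+6\zeta d .
$$

The induction in Lemma 5 gains $6\zeta$ per layer, so both bounds of Prop. 12 gain $6H\zeta$.

Next, evaluate the loss at the weights $\tilde g$. In the proof of Prop. 13, $u_h$ grows by at most $3\zeta$ and $v_h$ by a factor of at most $4$. Eq. (7) then gives $b_t\le11\sum_h\Phi_{t,h}+5H\beta+6H\zeta$. The average of $b_t(\pi_{t+1})$ is now at most $4\Delta+6H\zeta$, and the proof of Prop. 14 concludes as before. ∎

## 4 A Matching Lower Bound

The third power of $1/\varepsilon$ in Cor. 15 comes from Eq. (2), where a clipped weight combines about $HC/(k\varepsilon)$ unknown ratios. We now show that this cost is necessary. In our construction, any two policies overlap in few places, so their ratio has a short description. Each occupancy nevertheless depends on many hidden bits.

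### 4.1 A class of policies with small overlaps

Let $\Lambda=\ln(HC\ell/\varepsilon)$, and assume

$$
C\ge4,\qquad\varepsilon\le1/64,\qquad H\ge150\Lambda^2,\qquad\ell\ge200k\Lambda .\tag{8}
$$

Set

$$
\alpha=64\varepsilon,\quad L=\lceil5\Lambda\rceil,\quad B=\Big\lfloor\frac H{2L}\Big\rfloor,\quad A=\Big\lfloor\frac{CB}{3\alpha}\Big\rfloor,\quad q=\Big\lfloor\frac\ell{20k}\Big\rfloor,\quad n=BAq,\quad M=2^q .
$$

There will be $A$ actions, $M$ policies, and $n$ contexts divided into $B$ groups of size $Aq$.

From Eq. (8) we have $e^\Lambda\ge256$, $H\ge4L^2$, $q\ge8\Lambda$, $n\le e^{2\Lambda}$ and $LA\le e^\Lambda$. It follows that

$$
A\ge B\ge2L\ge48,\qquad n2^{-L}\le0.01,\qquad M\ge\max\{10^4nLA,\ H\}.\tag{9}
$$

We use Hoeffding's inequality and the following Chernoff bound: a binomial variable $X$ satisfies $\Pr[X\ge R]\le2^{-R}$ whenever $R\ge6\,\mathbb EX$ (Mitzenmacher and Upfal, 2005, Thm. 4.4).

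**Definition 19.** A **codeword** is a map $\theta:[n]\times[L]\to[A]$. A set $Q\subseteq[n]\times[L]\times[A]$ is **sparse** if, for each $(c,j)$, it contains at most $A/2$ triples $(c,j,a)$. It **exposes** $\theta$ if there is a context $c$ such that $(c,j,\theta(c,j))\in Q$ for all $j\in[L]$.

**Lemma 20.** *There is a set $\Theta$ of $M$ codewords with the following properties.*

1. *For any two distinct $\theta,\theta'\in\Theta$, any group and any $j\in[L]$, fewer than $6q$ contexts $c$ of that group have $\theta(c,j)=\theta'(c,j)$.*
2. *Every sparse set exposes at most $0.02M$ members of $\Theta$.*

**Proof.** Draw $M$ codewords independently and uniformly. Each count in the first property is binomial with mean $q$. That property thus fails with probability at most $M^2BL\,2^{-6q}<1/2$. It also forces the codewords to be distinct.

A fixed sparse set exposes a uniform codeword with probability at most $n2^{-L}\le0.01$. By Hoeffding's inequality and a union bound over sets, the second property fails with probability at most $2^{nLA}e^{-2M/10^4}<1/2$. ∎

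### 4.2 A family of decision processes

The MDPs are indexed by a hidden table $\xi:[n]\times[L]\times[A]\to\{0,1\}$. Their states are the pairs $(c,y)\in[n]\times\{0,1\}$ and two absorbing states $\bot_0,\bot_1$. A context of group $i$ is **active** in layers $(i-1)L+1,\dots,iL$.

- With probability $1-\alpha$, the first state is $\bot_0$. Otherwise it is $(c,y)$, where $c$ is uniform and, independently, $y=1$ with probability $1/4$.
- The state $(c,y)$ does not move before $c$ becomes active.
- In the $j$-th active layer of $c$, action $a$ replaces $y$ by $y\oplus\xi(c,j,a)$. When $j=L$, the next state is $\bot_y$, for the updated $y$.
- The reward is $1/H$ in state $\bot_1$ at layers $h>H/2$, and $0$ otherwise.

Since $BL\le H/2$, every episode is absorbed before the rewards begin. We identify $\theta\in\Theta$ with the policy that plays $\theta(c,j)$ in the $j$-th active layer of $c$, and action $1$ everywhere else. We take $\Pi=\Theta$.

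Define the parity $\chi_\theta(c)=\bigoplus_{j=1}^L\xi(c,j,\theta(c,j))$, and let $\kappa=\lceil H/2\rceil/H\ge1/2$. Then

$$
J(\theta)=\kappa\alpha\Big(\frac14+\frac1{2n}\sum_c\chi_\theta(c)\Big).\tag{10}
$$

**Lemma 21.** *Each of these MDPs has coverability at most $C$. Moreover, there are classes $\mathcal W_h$, independent of $\xi$ and of size at most $e^\ell$, that are $k$-realizable in all of them.*

**Proof.** Fix a layer. Contexts that are not yet active have the same occupancy under all policies. The total mass of the two absorbing states is also the same under all policies. Together, these states contribute at most $2$ to the sum in Def. 2.

For a context in its $j$-th active layer,

$$
d_h^\theta((c,y),a)=\frac\alpha n\,\mathbf 1\{a=\theta(c,j)\}\,p_y,\qquad(p_0,p_1)\in\big\{(\tfrac34,\tfrac14),(\tfrac14,\tfrac34)\big\}.\tag{11}
$$

The active group therefore contributes at most $Aq\cdot2A\cdot\frac{3\alpha}{4n}=\frac{3\alpha A}{2B}\le C/2$. The total is at most $2+C/2\le C$.

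We next count the functions $d_h^\theta/d_h^{\theta'}$ that arise as $\xi$ varies, with $0/0=1$. If $\theta=\theta'$, the ratio is $1$. For fixed $\theta\ne\theta'$ there are four cases.

- On inactive contexts, the ratio is $1$.
- On an active context with $\theta(c,j)\ne\theta'(c,j)$, the ratio is $\infty$, $0$ or $1$ according to the action. By Eq. (11), it does not depend on $\xi$.
- On each of the fewer than $6q$ other active contexts, the two ratios at the shared action are $(1,1)$, $(3,1/3)$ or $(1/3,3)$. At the other actions the ratio is $1$.
- On the absorbing states, the ratio is determined by the number of completed contexts of parity $1$ under each of the two policies.

Hence there are at most $M^23^{6q}(n+1)^2\le2^{4q}3^{6q}\le e^{10q}$ pairwise ratios.

The ratio in Eq. (1) is the harmonic mean of the pairwise ratios $d_h^\pi/d_h^{\pi_i}$. Let $\mathcal W_h$ consist of all harmonic means of at most $k$ pairwise ratios. Its size is at most $\sum_{j\le k}e^{10qj}\le e^{20qk}\le e^\ell$. ∎

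### 4.3 Hiding the best policy

**Proposition 22.** *There is an absolute constant $c_0>0$ with the following property. Assume Eq. (8), and consider the family above. Suppose that a learner knows $\Pi$ and the classes $\mathcal W_h$, explores by any randomized history-dependent strategy, and uses*

$$
N\le c_0\,\frac{H^3C^2\ell}{k\,\varepsilon^3\Lambda^3}
$$

*episodes. For each of the following tasks, there is an MDP in the family on which it succeeds with probability at most $1/20$:*

1. *returning an $\varepsilon$-optimal mixture of policies in $\Pi$;*
2. *estimating every $J(\pi)$, $\pi\in\Pi$, within $\varepsilon$.*

**Proof.** We have $A\ge CB/(6\alpha)$, $B\ge H/(24\Lambda)$ and $q\ge\ell/(40k)$. For small enough $c_0$, the hypothesis therefore implies

$$
N\le\frac{BA^2q}{12\alpha}=\frac{nA}{12\alpha}.
$$

We compare two laws. Under $\mathbb P_0$, the codeword $\theta^\star\in\Theta$ and the table $\xi$ are uniform and independent. Under $\mathbb P_1$, $\theta^\star$ is uniform, and $\xi$ is uniform subject to $\chi_{\theta^\star}(c)=1$ for all $c$. It suffices to bound the probability of success under $\mathbb P_1$. By conditioning on its random seed, we may assume that the learner is deterministic.

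**Step 1: success identifies $\theta^\star$.** Condition on $\theta^\star$ under $\mathbb P_1$, and fix $\theta\ne\theta^\star$. By Lemma 20, the two codewords prescribe the same sequence of actions in at most $6n/A\le n/8$ contexts. In every other context, $\chi_\theta(c)$ involves a bit of $\xi$ that does not appear in $\chi_{\theta^\star}(c)$. These parities are therefore independent fair bits.

By Hoeffding's inequality, $\sum_c\chi_\theta(c)>3n/4$ has probability at most $e^{-n/32}$. As $n\ge48q$, a union bound over $\theta$ gives a failure probability of at most $2^qe^{-3q/2}\le0.01$. Outside this event, Eq. (10) gives

$$
J(\theta^\star)-J(\theta)\ge\kappa\alpha/8\ge4\varepsilon\qquad\text{for all }\theta\ne\theta^\star .
$$

Let $\hat\theta$ be the policy with the largest weight in the returned mixture, or with the largest estimate, according to the task. When the displayed gap holds, success implies $\hat\theta=\theta^\star$.

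**Step 2: the observed entries rarely expose $\theta^\star$.** Let $Q$ be the set of triples $(c,j,a)$ such that the learner played $a$ in the $j$-th active layer of an episode with context $c$. Each such episode adds at most one triple for each $j$.

The number of episodes with context $c$ is binomial, with mean $N\alpha/n\le A/12$. By the Chernoff bound and Eq. (9), $Q$ fails to be sparse with probability at most $n2^{-A/2}\le0.01$.

Let $\mathcal E$ be the event that $Q$ exposes $\theta^\star$. Under $\mathbb P_0$, $Q$ is independent of $\theta^\star$. Lemma 20 therefore gives $\mathbb P_0(\mathcal E)\le0.01+0.02=0.03$.

**Step 3: the two laws agree outside $\mathcal E$.** Fix a transcript $\tau$ of the $N$ episodes. It determines $Q$ and the entries of $\xi$ on $Q$. Given $\xi$, the probability of $\tau$ is the indicator that $\xi$ has those entries, times a factor that does not depend on $\xi$.

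Suppose that $Q$ does not expose $\theta$. Then each constraint $\chi_\theta(c)=1$ involves a bit outside $Q$, and different contexts involve disjoint bits. Conditioning on these constraints thus leaves the restriction of $\xi$ to $Q$ uniform. Consequently,

$$
\mathbb P_1(\theta^\star=\theta,\ \tau)=\mathbb P_0(\theta^\star=\theta,\ \tau).
$$

Summing over all such pairs $(\theta,\tau)$ gives $\mathbb P_1(\mathcal E)=\mathbb P_0(\mathcal E)$, and

$$
\mathbb P_1(\hat\theta=\theta^\star)\le\mathbb P_0(\hat\theta=\theta^\star)+\mathbb P_0(\mathcal E)\le1/M+0.03 .
$$

With Step 1, the probability of success is at most $1/M+0.04\le1/20$. ∎

For constant $\delta$ and $k\le HC/\varepsilon$, the first term of Cor. 15 dominates. Under Eq. (8), the two bounds then match up to powers of $\Lambda$.

The proposition also applies to regret. If a learner plays only policies in $\Pi$ and has regret at most $\varepsilon N$, the uniform mixture of its policies is $\varepsilon$-optimal. For such learners and $k=1$, the exponent $2/3$ in Cor. 16 cannot be lowered in any bound that is polynomial in $H$, $C$ and $\ell$.

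## 5 Related Work

### 5.1 Contrast with value-based exploration

Xie et al. (2023) introduced coverability and combined it with Bellman completeness. The closest work to ours is that of Amortila et al. (2024a), who replaced completeness by ratio realizability. Clipping, a quadratic penalty on the weights, and building mixture ratios from pairwise ones all appear in their algorithm.

They use ratios to test candidate value functions, and their optimism comes from keeping $Q^\star$ among the candidates. We use ratios to test one another. This gives a confidence interval for every policy, and hence uniform evaluation and reward-free exploration.

Their rewards are normalized slightly differently: they assume only that $\sum_hr_h\le1$ along each trajectory. Our upper bounds cover that case after dividing the rewards by $H$, which replaces $\varepsilon$ by $\varepsilon/H$. The table of Sec. 1.2 refers to Def. 1, under which both results apply.

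### 5.2 Contrast with offline ratio estimation

The residual in Eq. (3) is the one used by Liu et al. (2018) and Uehara et al. (2020). Testing on the set where one candidate exceeds another is the idea of Yatracos (1985) in density estimation; see also Devroye and Lugosi (2001). Xie and Jiang (2021) compare value functions in pairs, under a strong condition on the data distribution.

The method of van der Laan and Kallus (2026) avoids a value class through repeated Kullback–Leibler projections. It evaluates a target policy from a given sampling distribution. Here the learner has to construct that distribution, and for this it needs Prop. 12 to remain valid when coverage fails.

### 5.3 Contrast with agnostic policy learning

A finite policy class and bounded coverability do not by themselves give polynomial sample complexity (Jia et al., 2023; Krishnamurthy et al., 2025). Some representation assumption is therefore needed, and Cor. 15 shows that ratios are enough. Those lower bounds, like ours, hide a good policy behind a long sequence of actions. The additional requirement in Sec. 4 is that all pairwise ratios lie in a small known class.

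## 6 Conclusions and Open Questions

Under bounded coverability, density ratios suffice for online RL without a value class, a transition model or a completeness condition. With pairwise ratios, evaluating a policy class or selecting from it takes $\tilde\Theta(H^3C^2\ell/\varepsilon^3)$ episodes. Modeling ratios to mixtures of $k$ policies saves a factor $k$, down to the usual quadratic dependence on $1/\varepsilon$.

Three questions remain. First, our lower bound does not cover learners that return a policy outside $\Pi$, since in the family of Sec. 4 they can tune their actions separately in each context. We do not know their optimal rate. Second, when a class containing $Q^\star$ is also available, our upper bound applies to its greedy policies but our lower bound does not apply. Whether pairwise ratios then give $\varepsilon^{-2}$ is open. Third, the loss of Def. 11 is minimized by enumeration, and it would be useful to know which optimization oracles can replace this step.

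## References

P. Amortila, D. J. Foster, N. Jiang, A. Sekhari, and T. Xie. Harnessing density ratios for online reinforcement learning. *ICLR*, 2024a. arXiv:2401.09681.

P. Amortila, D. J. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. *ICML*, 2024b.

Y. Bengio, S. Lahlou, T. Deleu, E. J. Hu, M. Tiwari, and E. Bengio. GFlowNet foundations. *Journal of Machine Learning Research*, 24, 2023.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

A. Huang, J. Chen, and N. Jiang. Reinforcement learning in low-rank MDPs with density features. *ICML*, 2023.

Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. *COLT*, 2025.

Q. Liu, L. Li, Z. Tang, and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.

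M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

M. Uehara, J. Huang, and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.

L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.

T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2):768–774, 1985.

W. Zhan, B. Huang, A. Huang, N. Jiang, and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.
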